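# Exact Degree Thresholds for Nash and Individual Stability in FEN-Hedonic Games with Distance-Based Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hedonic game with distance-based preferences, each player ranks a few friends and enemies and judges a coalition by its distance from this ranking. Rey and Rey state that it is NP-complete to decide whether a Nash-stable outcome exists when each player knows at most six others. We show that two known players suffice, even without strict rankings and on planar bipartite graphs of maximum degree three. Both degree bounds are optimal unless P = NP. For individual stability, existence is NP-complete with three known players and maximum degree four, and it is guaranteed if either bound is lowered. Existence of a core-stable outcome is $\Sigma_2^p$-complete with four known players, at most two of them enemies, and it is guaranteed if everyone has at most one enemy.

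## 1 Introduction

Hedonic games describe players who split into groups and care only about the members of their own group (Banerjee et al., 2001; Bogomolnaia and Jackson, 2002). In a large population, a player will have an opinion on only a few others. Rey and Rey (2022) build a compact model on this assumption. Each player ranks a bounded number of friends and enemies, and a directed Hausdorff–Kendall-tau distance extends these rankings to coalitions.

Their main complexity theorem is the NP-completeness of Nash stability existence, stated with a construction in which each player knows at most six others. The aim of this paper is to find out exactly how little the players must know for stability to become hard. We consider two bounds: a bound $d$ on the number of players anyone knows, and a bound $\Delta$ on the degree of the underlying undirected graph, which also counts the players by whom one is known.

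### 1.1 Related Work

Distance-based preferences are additively separable. For general additively separable games, the existence problems for Nash and individual stability are NP-complete (Olsen, 2009; Sung and Dimitrov, 2010). Brandt et al. (2024) study restricted sets of utility values.

Closest to our results is the work of Chen et al. (2023) on friend-oriented preferences. Without neutral players, they prove that Nash stability existence is NP-complete on planar friendship graphs of maximum degree nine. With neutral players, they obtain hardness of Nash and individual stability for constant degree and constant feedback arc set number. Algorithms for simultaneously bounded degree and treewidth are due to Peters (2016) and Hanaka and Lampis (2022). The latter also give lower bounds for constant degree. We are not aware of an earlier hardness result for Nash stability existence in additively separable games of maximum degree three.

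Core existence is $\Sigma_2^p$-complete for additively separable games (Woeginger, 2013). This persists for symmetric games of maximum degree ten (Peters, 2017) and for bounded vertex cover number (Hanaka et al., 2024). These reductions choose utilities freely, which the distance-based model does not allow. Rey and Rey (2022) leave the core in their model to future work.

We borrow several ideas. An unwelcome player whose utilities must cancel appears in the reductions of Rey and Rey (2022) and Hanaka and Lampis (2022). The five-player cycle in Theorem 11 is Rey and Rey's example of a game without an individually stable outcome. Encoding an assignment by a blocking coalition that runs through a ring of clauses follows Peters (2017).

### 1.2 Contribution

After recalling the model in Section 3, we prove the following results on the existence of stable outcomes under distance-based preferences in Section 4.

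| Stability | Easy cases | Hard cases |
|---|---|---|
| Nash | in P if $d\le1$ or $\Delta\le2$ | NP-complete for $d=2$, $\Delta=3$ |
| Individual | always exists if $d\le2$ or $\Delta\le3$ | NP-complete for $d=3$, $\Delta=4$ |
| Core | always exists if $d\le 2$, or with at most one enemy each | $\Sigma_2^p$-complete for $d=4$, $\Delta=6$, and at most two enemies each |

The first two rows cover all pairs $(d,\Delta)$. Their hardness results use only the utilities $-1,0,1$. The third row is tight in the number of enemies, but leaves $d=3$ open. All hardness results carry over to additively separable games with asymmetric utilities.

Our main result, Theorem 7, establishes the hardness of Nash stability on planar bipartite graphs of arbitrarily large girth. From it we derive, for each fixed $d\ge2$, a dichotomy for all graph classes closed under topological minors (Theorem 8). Without planarity, hardness for $d=2$ and $\Delta=3$ also holds for friend- and enemy-oriented preferences with neutral players (Proposition 9).

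## 2 Preliminaries

We fix the stability notions and the problems from which we reduce.

### 2.1 Hedonic Games

A *hedonic game* consists of a set $N$ of $n$ players, each with a weak order over the coalitions containing that player. A *coalition structure* $\Gamma$ is a partition of $N$, and $\Gamma(i)$ is the coalition of $i$. For a given partition, $i\equiv j$ means that $i$ and $j$ lie in the same part.

Player $i$ has a *deviation* to $C\in\Gamma\cup\{\emptyset\}$ if $i$ strictly prefers $C\cup\{i\}$ to $\Gamma(i)$. The coalition $C$ *welcomes* $i$ if none of its members is worse off in $C\cup\{i\}$. We call a deviation to a welcoming coalition a *move*. A structure is *Nash-stable* if there is no deviation, and *individually stable* if there is no move.

A nonempty coalition *blocks* $\Gamma$ if all of its members strictly prefer it to their current coalitions. If there is no blocking coalition, $\Gamma$ is *core-stable*. Each of the three notions implies *individual rationality*, that is, nobody prefers being alone.

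For the games of Section 3, coalitions can be compared in polynomial time. Hence the first two existence problems are in NP and the third is in $\Sigma_2^p$, so our completeness proofs only need to establish hardness.

### 2.2 Satisfiability Problems

Call a CNF formula *restricted* if every clause has two or three literals on distinct variables, and every variable occurs twice positively and once negatively. Satisfiability of restricted formulas is NP-complete, even if the variable–clause incidence graph is planar (Dahlhaus et al., 1994).

The following problem is $\Sigma_2^p$-complete (Peters, 2017, Proposition 1). We are given a CNF formula $\varphi(X,Y)$ with two or three literals per clause. Each variable occurs once negatively. Those in $X$ occur once positively, and those in $Y$ twice. The question is whether some assignment to $X$ has no extension satisfying $\varphi$. Peters states this for the negated formula, and in both problems we have flipped variables to normalize the signs.

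## 3 The Model

Each player $i$ *knows* a set $N_i^+$ of friends and a disjoint set $N_i^-$ of enemies, and ranks each set by a weak order $\unrhd_i$. Define

$$
u_i(j)=\begin{cases}
1+|\{k\in N_i^+ : j\rhd_i k\}| & \text{if } j\in N_i^+,\\
-1-|\{k\in N_i^- : k\rhd_i j\}| & \text{if } j\in N_i^-,\\
0&\text{otherwise,}
\end{cases}
$$

and $u_i(C)=\sum_{j\in C}u_i(j)$. By Rey and Rey (2022, Proposition 4), the distance between $i$'s ranking and a coalition $C$ is

$$\delta(\unrhd_i,C)=u_i(N_i^+)-u_i(C).$$

Players prefer smaller distances, so they compare coalitions by the *utility* $u_i$. In particular, a coalition welcomes $i$ exactly if none of its members regards $i$ as an enemy.

**Example 1.** Depending on the ties, two friends have the values $(1,1)$ or $(2,1)$. Three friends have the values $(1,1,1)$, $(2,2,1)$, $(3,1,1)$, or $(3,2,1)$. A single enemy has value $-1$, and two enemies have the values $(-1,-1)$ or $(-1,-2)$.

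There is an *arc* $(i,j)$ whenever $i$ knows $j$. The *graph* $G$ of the game is the underlying simple undirected graph, and *neighbours* refer to $G$. In a *$(d,\Delta)$-game*, everyone knows at most $d$ players and has at most $\Delta$ neighbours.

We write $i:(F\mid E)$ if $i$ has the equally ranked friends $F$ and the equally ranked enemies $E$. A game is *unranked* if all preferences have this form, so that all values lie in $\{-1,0,1\}$. Comparing the values of the available coalitions gives the following conditions.

**Observation 2.** *Fix a coalition structure in an unranked game.*

1. *A player with one or two friends and no enemy has no deviation if and only if it is with a friend.*
2. *A player without friends has no deviation if and only if it is with no enemy.*
3. *A player $i:(f\mid e)$ has no deviation if and only if $i\equiv f$ or $f\equiv e$.*

A *follower* knows exactly one player, who is a friend. Suppose that we add followers to a game so that their arcs form trees directed towards old players. No follower has a deviation exactly if each is in the coalition of its root. In that case, a follower can stand in for its root in anybody's ranking.

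**Observation 3.** *Adding such trees, and redirecting old arcs $(i,j)$ to followers in the tree of $j$ while keeping their values, does not change whether a Nash-stable coalition structure exists.*

## 4 Stability

For each stability notion we begin with an easy case and then turn to hardness.

### 4.1 Nash Stability

If everyone knows at most one player, Observation 2 requires exactly that friend arcs lie within coalitions and enemy arcs do not. This is possible if and only if no enemy arc lies within a connected component of the undirected graph of friend arcs.

**Proposition 4.** *For $d\le1$, the existence of a Nash-stable coalition structure can be decided in linear time.*

Our proof for $d=2$ is independent of the reduction of Rey and Rey (2022, Section 6). That reduction, with the preferences as listed there, does not force the cover to be exact. In its notation, put all players $b_i$ and $s_j$ into one coalition, form the triples $\{t_{j_1},t_{j_2},t_{j_3}\}$, and leave every $a_i$ alone. This structure is Nash-stable whenever every element lies in some set. Theorem 7 therefore also supplies a proof of their statement.

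We pass through an auxiliary problem on partitions.

**Definition 5.** A *partition system* consists of a finite set of *points* and constraints of two kinds, each on distinct points. A *separation* requires $v\not\equiv w$. A *choice* $[v;a,b]$ requires $v\equiv a$ or $v\equiv b$. The system is *planar* if its point–constraint incidence graph is planar. It is *satisfiable* if some partition of the points into blocks meets all constraints.

**Proposition 6.** *It is NP-hard to decide whether a planar partition system is satisfiable.*

*Proof.* Let $\varphi$ be a restricted formula with a plane incidence graph.

For a clause with $r$ literals, draw a polygon with corners $k_0,\dots,k_r$ and require $k_0\not\equiv k_r$. The sides $k_{j-1}k_j$, $1\le j\le r$, are its *ports*. They are assigned to the literals in the cyclic order given by the embedding.

For a variable $x$, take five *private* points $x_0,x_1,x_2,s_1,s_2$ and three ports $h_th'_t$, $t=0,1,2$. Port $0$ belongs to the negative occurrence, and ports $1$ and $2$ to the positive ones. The constraints are

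$$
\begin{aligned}
&[h_t;h_t',x_t] &&\text{for } t=0,1,2,\\
&[x_{t-1};s_t,x_t],\qquad s_t\not\equiv h_0,\qquad h_t\not\equiv x_{t-1} &&\text{for } t=1,2.
\end{aligned}
$$

To draw this gadget, take the polygon with corners

$$h_0,\ h_0',\ x_0,\ h_1,\ h_1',\ x_1,\ h_2,\ h_2',\ x_2$$

in this order. Add the noncrossing diagonals $h_0x_0$, $h_1x_1$, $h_2x_2$, $x_0x_1$, $x_1x_2$, and $h_0x_1$. Place $s_t$ inside the triangle $h_0x_{t-1}x_t$ and join it to the three corners. Every separation is now an edge, and every choice is a triangular face. Hence the incidence graph of the gadget can be drawn within the polygon.

Replace each vertex of the plane incidence graph of $\varphi$ by its polygon. Reflect a variable polygon if necessary, so that its three ports appear in the required cyclic order. Replace each edge by two parallel curves joining the ends of the corresponding ports, and contract these curves. This identifies $\{h_t,h'_t\}$ with some $\{k_{j-1},k_j\}$, in an order that will not matter. Each $h_t$ and $h_t'$ is identified with exactly one clause point, so distinct clause points stay distinct. The resulting system is planar.

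Suppose first that a partition satisfies the system. Set $x$ to false exactly if $h_0\equiv x_0$ in its gadget. For a false variable, the constraints $s_t\not\equiv h_0$ and $[x_{t-1};s_t,x_t]$ successively give $x_0\equiv x_1\equiv x_2$.

Now consider a clause. Since $k_0\not\equiv k_r$, one of its ports has its ends in different blocks, say port $t$ of $x$. Then $h_t\equiv x_t$. If $t=0$, the variable $x$ is false. If $t\ge1$, then $h_t\not\equiv x_{t-1}$ gives $x_t\not\equiv x_{t-1}$, so $x$ is true. In both cases the clause is satisfied.

Suppose conversely that an assignment satisfies $\varphi$. Divide the private points of $x$ into the blocks

$$
\begin{aligned}
&\{x_0,x_1,x_2\},\ \{s_1\},\ \{s_2\}&&\text{if $x$ is false},\\
&\{x_0,s_1\},\ \{x_1,s_2\},\ \{x_2\}&&\text{if $x$ is true}.
\end{aligned}
$$

In each clause, select the port $k_{j-1}k_j$ of a true literal and form the segments $\{k_0,\dots,k_{j-1}\}$ and $\{k_j,\dots,k_r\}$. If the selected port is port $t$ of $x$, add the segment containing $h_t$ to the block of $x_t$. The other segment becomes a block of its own.

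All choices hold, since an unselected port lies within one segment. All separations $k_0\not\equiv k_r$ hold as well. Finally, $h_t$ shares a block with private points of $x$ only if its port is selected, and this block is then that of $x_t$. For $t=0$ the variable is false, so the block contains neither $s_1$ nor $s_2$. For $t\ge1$ it is true, so the block does not contain $x_{t-1}$. Thus the remaining separations hold. ∎

**Theorem 7.** *It is NP-complete to decide whether an unranked $(2,3)$-game has a Nash-stable coalition structure. For every fixed $g$, this holds even if the graph of the game is planar, bipartite, and of girth at least $g$.*

*Proof.* Take a planar partition system with an embedding. Replace a point $v$ that occurs in $q$ constraints by *copies* $v^1,\dots,v^q$. For $j<q$, the copy $v^j$ is a follower of $v^{j+1}$, and $v^q$ knows nobody. Assign the copies to the constraints in their cyclic order around $v$. Within a constraint, the name of a point denotes the assigned copy.

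- For a separation $v\not\equiv w$, add the players $p:(f\mid v)$ and $f:(\emptyset\mid p,w)$.
- For a choice $[v;a,b]$, add the players $c:(a,b\mid\emptyset)$, $p:(f\mid v)$, $p':(f\mid c)$, and $f:(\emptyset\mid p,p')$.

Everyone knows at most two players. In the graph, a point becomes a path of copies and a separation becomes the path $v,p,f,w$. A choice becomes a vertex $c$ adjacent to $a$ and $b$ and joined to $v$ by the path $c,p',f,p,v$. So the graph is planar and has maximum degree at most three.

Consider a Nash-stable structure and apply Observation 2. All copies of a point are together, which defines a partition of the points. In either gadget $p\not\equiv f$, and therefore $f\equiv v$. For a separation, $f\not\equiv w$ now gives $v\not\equiv w$. For a choice, $p'\not\equiv f$ gives $c\equiv f\equiv v$, and $c$ is with $a$ or $b$. Hence the system is satisfied.

Conversely, take a satisfying partition and replace each point by its copies. In every gadget, add $f$ and, if present, $c$ to the coalition of $v$. Leave all players $p$ and $p'$ alone. All conditions of Observation 2 hold, so this structure is Nash-stable.

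It remains to obtain bipartiteness and large girth. By Observation 3, an edge carrying a single arc can be subdivided arbitrarily often. The only other edges have the form $pf$ or $p'f$. The vertices $p$ and $p'$ have degree two, and their other edge carries a single arc, so subdividing that edge instead yields an isomorphic graph. We can therefore replace every edge by a path of length $2g$ without changing the answer. ∎

The tractable case noted by Rey and Rey (2022) is bounded treewidth. Among classes closed under topological minors, there is no other unless P = NP.

**Theorem 8.** *Fix $d\ge2$ and a graph class $\mathcal G$ closed under topological minors. Consider games with graph in $\mathcal G$ in which everyone knows at most $d$ players. Nash stability existence is decidable in polynomial time if $\mathcal G$ has bounded treewidth, and it is NP-hard otherwise.*

*Proof.* The graphs excluding a fixed planar minor have bounded treewidth (Robertson and Seymour, 1986), and a minor of maximum degree at most three is a topological minor. Thus, if $\mathcal G$ has unbounded treewidth, it contains all graphs from Theorem 7.

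For bounded treewidth, we use the fact that Nash stability existence in additively separable games is decidable in polynomial time when both treewidth and maximum degree are bounded (Hanaka and Lampis, 2022, Theorem 4). Since a player may be known by many others, we first have to reduce the degree.

Compute a rooted binary tree decomposition of constant width $t$ (Bodlaender, 1996). For each node $\tau$ and each player $j$ in its bag, add a follower $j_\tau$. It follows $j_\sigma$ if $\tau$ has a parent $\sigma$ whose bag contains $j$, and it follows $j$ otherwise. Redirect each old arc $(i,j)$ to $j_\tau$ for some node $\tau$ whose bag contains $i$ and $j$. By Observation 3, the answer is unchanged.

Old players now have at most $d+1$ neighbours, and new players at most $t+3$. Adding to each bag the followers of its node and of the parent node gives a decomposition of width at most $3t+2$. ∎

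In particular, the problem is in P for $\Delta\le2$. Together with Proposition 4 and Theorem 7, this settles all pairs $(d,\Delta)$.

Theorem 7 uses the fact that a friend and an enemy cancel. If we give up planarity, the way in which friends are weighed against enemies becomes irrelevant.

**Proposition 9.** *Consider any extension of rankings to preferences over coalitions under which parts 1 and 2 of Observation 2 hold. Then Nash stability existence is NP-hard for unranked $(2,3)$-games under this extension.*

*Proof.* Take a restricted formula. For each variable, create $x:(x^T,x^F\mid\emptyset)$. For a clause on variables $x,y$, create $c:(x,y\mid\emptyset)$. For a clause on $x,y,z$, create $c:(x,c'\mid\emptyset)$ and $c':(y,z\mid\emptyset)$. The players $x^T$ and $x^F$ have no friends. The enemy of $x^T$ is the player $c$ of the clause containing $\bar x$, and the enemies of $x^F$ are the players $c$ of the two clauses containing the literal $x$.

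Given a Nash-stable structure, set $x$ to true if $x\equiv x^T$. Otherwise $x\equiv x^F$, and we set it to false. Each $c$ is with one of its variables, and by part 2 of Observation 2 this variable satisfies the clause.

Conversely, given a satisfying assignment, pair each $x$ with the player for its truth value and leave the other one alone. Add each $c$ to the coalition of a variable satisfying its clause. Put $c'$ with $c$ if this variable is $y$ or $z$, and with $y$ otherwise. This structure is Nash-stable.

Finally, attach a path of followers to each player and redirect its incoming arcs to distinct followers. This gives maximum degree three. As in Observation 3, it preserves the answer, since followers must be with their roots. ∎

The proposition applies to friend-oriented and enemy-oriented preferences with neutral players. It also applies to additive utilities in $\{-\beta,0,\alpha\}$ for any fixed $\alpha,\beta>0$.

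### 4.2 Individual Stability

Requiring that a deviating player be welcome raises both thresholds by exactly one.

**Theorem 10.** *Every game with distance-based preferences and $d\le2$ or $\Delta\le3$ has an individually stable coalition structure, which can be found in polynomial time.*

*Proof.* Everyone knows at most three players, and a player who knows three has no further neighbours. Call a player *wary* if it has one friend and two enemies. Any other player with a friend has at most one enemy.

Initially, every wary player is alone and all others form one coalition, the *pool*. We perform moves in three phases. Coalitions keep their identity as players enter and leave.

*Phase 1.* While some member $i$ of the pool has a move, it makes a best one. Let $m\ge0$ be the utility it obtains. If $m=0$, it chooses the empty coalition. Just before this move, let $r$ be the total value of $i$'s friends in the pool. Let $m'$ be the maximum of $0$ and the values of all coalitions that welcome $i$, other than the pool and the chosen one. Then $m'\le m$. We call $i$ *settled* if

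$$m\ge m'+r. \tag{1}$$

A player without friends is settled. Any other player had utility at least $r-1$ in the pool, so $r\le m$. Thus (1) can fail only if $m'$ and $r$ are both positive. In that case, $i$ has friends in three different coalitions and no enemy. Their values are $m,m',r$, with $m\ge m'$ and $m>r$. By Example 1, (1) fails only for $m=m'=2$ and $r=1$.

We call such a player *torn*. When it leaves the pool, its two *best friends* are already outside, and its *third friend* is its only neighbour in the pool.

*Phase 2.* While some torn player has a move, it makes one. We claim that every torn player is always with a best friend. This holds after Phase 1. As long as it holds, a torn player $p$ has utility at least $2$, which implies:

(∗) Any move of $p$ leaves one best friend behind and leads to a coalition containing both its other best friend and its third friend.

So $p$ remains with a best friend. The friend left behind was outside the pool before $p$ was. If that friend is torn, $p$ is therefore not one of its best friends. This proves the claim. Each move increases the number of edges of $G$ within coalitions by one, so the phase ends after $O(n)$ moves.

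We now show that, after Phase 2, only wary players can have a move. Torn players have none by construction.

Consider a member $i$ of the pool. Nobody ever enters the pool, since by (∗) the first player to do so would need a best friend there. A torn neighbour of $i$ has $i$ as its third friend, so it could only move into the pool. Hence no neighbour of $i$ moves in Phase 2, and $i$ still has no move.

Consider a settled player $i$. Call a neighbour *early* if it was outside the pool when $i$ left. An early neighbour that has moved since then is torn and has $i$ as its third friend. By (∗), it moved into $i$'s coalition. It has no enemies, and it is not an enemy of $i$, because it was welcome.

Thus no early neighbour has left $i$'s coalition, and no enemy of $i$ has entered it. So $i$ has utility at least $m$. Let $Y$ be another coalition that now welcomes $i$.

- If $Y$ contains no early neighbour, then $u_i(Y)\le r$.
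- Otherwise, $Y$ existed outside the pool when $i$ left. It has gained no early neighbour, and those it has lost neither are enemies of $i$ nor regard $i$ as an enemy. So $Y$ welcomed $i$ at that time as well, and now $u_i(Y)\le m'+r$.

By (1), $i$ has no move.

Next, every coalition other than the pool has been connected in $G$ throughout. Indeed, a player enters a nonempty coalition only if it has a friend there, and a departing torn player has exactly one neighbour in its old coalition. A wary player has never admitted an enemy. Consequently, it is either alone, or with its friend and at its maximum utility $1$.

*Phase 3.* While some wary player $q$ has a move, it makes it. Then $q$ was alone and joins its friend in a coalition without enemies of $q$. If this friend is a wary player who was alone, it knows and welcomes $q$, so it also reaches utility $1$. Hence every wary player continues to be alone or at utility $1$, and each moves at most once.

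Such a move lowers nobody's utility. Outside the enlarged coalition, the only neighbours of $q$ are its two enemies, who are not welcome there. So no player that is not wary acquires a move. The final structure is individually stable, and it is reached after $O(n)$ moves in total. ∎

The matching lower bound holds for every stability notion between Nash and individual stability.

**Theorem 11.** *For unranked $(3,4)$-games, it is NP-hard to distinguish games with a Nash-stable coalition structure from games without an individually stable one. In particular, individual stability existence is NP-complete for these games.*

*Proof.* Take a restricted formula. For each variable $x$, create the players

$$z_x:(\emptyset\mid\emptyset),\qquad z_x':(z_x\mid\emptyset),\qquad x:(z_x'\mid\bar x),\qquad \bar x:(z'_x\mid x).$$

For each clause $\ell_1\vee\dots\vee\ell_r$, create $a_1,\dots,a_5$, with indices modulo five, and $y_1,\dots,y_r$. Write $y_{r+1}=a_1$.

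- The enemies of $a_i$ are $a_{i+2}$ and $a_{i+3}$. Its only friend is $a_{i+1}$ if $i\neq5$, and $y_1$ if $i=5$.
- For $1\le t\le r$, we set $y_t:(y_{t+1},\ell_t\mid z_x)$, where $x$ is the variable of $\ell_t$.

Enmity among the $a_i$ is mutual, each variable occurs three times, and each literal at most twice. Hence this is a $(3,4)$-game.

Suppose that an assignment satisfies the formula. For each variable, put $z_x$, $z_x'$, and the false literal together, and open a new coalition for the true literal. In each clause, choose a true literal $\ell_k$ and add $a_4,a_5,y_1,\dots,y_k$ to its coalition. Form $\{a_2,a_3\}$ and $\{a_1,y_{k+1},\dots,y_r\}$.

The players $z_x,z_x',a_2,a_4,a_5$ and the false literals have maximum utility. The players $a_1,a_3$ and the true literals have utility $0$, and their only friend is with one of their enemies. Each $y_t$ is with a friend and without its enemy, while any other coalition contains at most one of its friends. So the structure is Nash-stable.

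Suppose conversely that $\Gamma$ is individually stable. The players $z_x'$ and $y_t$ are nobody's enemies and are thus welcome everywhere. In particular, $z_x'\equiv z_x$. At least one of $x,\bar x$ is in this coalition, since otherwise $x$ could move there. Choose an assignment under which every false literal is with its player $z_x$.

Assume that some clause is false. For each of its players $y_t$, the values of $\ell_t$ and $z_x$ cancel in every coalition, so $y_t\equiv y_{t+1}$. Thus $y_1\equiv a_1$, and every $a_i$ evaluates the coalitions of $\Gamma$ as though its friend were $a_{i+1}$.

The five players $a_i$ are not all together, as each would have utility $-1$. So a coalition containing any of them contains some $a_i$ but not $a_{i+1}$. By individual rationality, it contains neither $a_{i+2}$ nor $a_{i+3}$, and hence at most two of the five. Since five is odd, some $a_j$ is separated from the other four. Then $a_{j-1}$ is welcome in $\Gamma(a_j)$ and raises its utility from $0$ to $1$ by moving there, a contradiction. ∎

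### 4.3 Core Stability

For the core, we determine the threshold in the number of enemies. The positive side is an argument in the style of the top coalitions of Banerjee et al. (2001).

**Proposition 12.** *If every player who has a friend has at most one enemy, a core-stable coalition structure exists. In particular, this holds for $d\le2$.*

*Proof.* Leave the players without friends alone. They belong to no blocking coalition. Let $R$ be the set of remaining players. While some nonempty $S\subseteq R$ satisfies $u_i(S)>u_i(R)$ for all $i\in S$, make $S$ a coalition and remove it from $R$. The final set $R$, if nonempty, is the last coalition.

At every step, $u_i(T)\le u_i(R)+1$ for all $i\in T\subseteq R$. So the members of a removed set $S$ cannot improve within the current $R$. By induction, a blocking coalition avoids every removed set. It would then lie within the final $R$, contradicting termination. ∎

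**Theorem 13.** *It is $\Sigma_2^p$-complete to decide whether a $(4,6)$-game with distance-based preferences has a core-stable coalition structure, even if every player has at most two enemies.*

*Proof.* Let $\varphi(X,Y)$ be as in Section 2.2. We first build a directed graph of players, the *track*. It has one player $o_j$ for each literal occurrence in a clause.

A clause with two literals is represented by the paths $f\to o_1\to e$ and $f\to o_2\to e$. A clause with three literals is represented by $f\to o_1\to e$ and $f\to f'\to o_j\to e'\to e$ for $j=2,3$. Connect these gadgets in series by arcs, starting from a new player $s$ and ending in a new player $z$. Close the track with new players $a,c$ and arcs $z\to a\to c\to s$.

Every directed cycle of the track contains $s,z,a,c$. These cycles correspond to the selections of one occurrence from each clause.

Add three players $b,v,w$ and, for each $x\in X$, a *token* $t_x$. The token has no friends, and its enemies are the track predecessors of the two occurrences of $x$. The symbol $*$ below denotes a private *dummy*, which knows only its owner and regards it as an enemy. The remaining preferences are given by their values.

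| Player | Friends | Enemies |
|---|---|---|
| $a$ | $b$: 3, $c$: 2, $*$: 1 | $z$: −1 |
| $b$ | $c$: 2, $v$: 1 | $s$: −1, $z$: −2 |
| $c$ | $s$: 3, $w$: 1, $*$: 1 | $a$: −1 |
| $v$ | $a$: 2, $*$: 1 | $b$: −1, $z$: −2 |
| $w$ | $b$: 2, $*$: 1 | $c$: −1, $a$: −2 |
| negative occurrence of $x$ | successor: 2, $t_x$: 1 | predecessor: −1 |
| positive occurrence of $x$ | successor: 2, $t_x$: 1 | predecessor: −1, negative occurrence of $x$: −2 |
| other track player | each successor: 2, $*$: 1 | each predecessor: −1 |

For $x\in Y$, read $t_x$ as a private dummy. By Example 1, all these values arise from rankings. Everyone knows at most four players and has at most two enemies.

The players $a$ and $b$ have six neighbours. A player $f$ or $f'$ has three track neighbours, a dummy, and at most two adjacent tokens. All others have at most five neighbours.

We record the utilities in three kinds of coalitions. In $\{a,b,v\}$ they are $3,1,1$, and in $\{b,c,w\}$ they are $2,1,1$. In a directed cycle of the track without complementary occurrences, $c$ has utility $2$ and all others have utility $1$.

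Suppose that an assignment $\alpha$ to $X$ has no satisfying extension. Form $\{b,c,w\}$, pair each token with the occurrence of its variable that is false under $\alpha$, and leave everyone else alone. This structure is individually rational.

Assume that $T$ blocks it. Every member of $T$ has positive utility in $T$, so $T$ contains no dummy or token. If $b\in T$, then $b$ needs utility $3$, so $c\in T$ and $s\notin T$. But then $c$ does not improve. Hence $b\notin T$, and consequently $w\notin T$.

Now every track player in $T$ has a successor in $T$, and $v\in T$ implies $a\in T$. So $T$ contains a directed cycle of the track. An occurrence on this cycle has utility at most $1$ in $T$, so it is not false under $\alpha$. No two occurrences on the cycle are complementary, since the positive one would have negative utility. They therefore yield a satisfying extension of $\alpha$, a contradiction.

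Suppose conversely that $\Gamma$ is core-stable. By individual rationality, no dummy or token is with one of its enemies. We proceed in three steps.

*Step 1: No coalition contains both ends of a track arc.* Let $K\in\Gamma$ contain both ends of a track arc $(i,j)$. Since $i$ is an enemy of $j$, some friend of $j$ lies in $K$. This friend is neither a dummy nor a token, as the token of $j$ regards $i$ as an enemy. We claim that $K$ contains a successor of $j$, which is now clear unless $j\in\{a,c\}$.

- If $j=c$, then $a,c\in K$. Player $w$ would have negative utility in $K$, so $s\in K$.
- If $j=a$ and $c\notin K$, then $b,z\in K$. Player $b$ would have utility at most $1-2<0$, which is impossible.

Iterating the claim shows that $K$ contains a directed cycle, so $s,z,a,c\in K$. If $b\in K$, then individual rationality excludes $v$ from $K$, and $b$ has utility $-1$. Thus $b\notin K$, and $a$ has utility $1$.

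If $v\in K$, it has utility $0$. If $v\notin K$, it is with no friend and hence with no enemy. In both cases $v$ has utility $0$ and is not with $b$, so $b$ has utility $0$. Then $\{a,b,v\}$ blocks, a contradiction.

*Step 2: The players $a$ and $b$ are not together.* Otherwise $c$ is not with them by Step 1, and $b$ has utility at most $1$. Player $w$ is either with both $a$ and $b$, or with no friend and hence no enemy. In both cases $w$ has utility $0$ and is not with $c$. By Step 1, $c$ also has utility $0$. Then $\{b,c,w\}$ blocks, a contradiction.

*Step 3: The assignment.* By Steps 1 and 2, $c$ has utility at most $1$. Every other track player has utility $0$, unless it is an occurrence that is with its token. The two occurrences of a variable in $X$ are not both with the token, since the positive one would have utility $1-2<0$.

Choose $\alpha$ so that no true occurrence is with its token. If an extension of $\alpha$ satisfied $\varphi$, a directed cycle through one true occurrence of each clause would block $\Gamma$. Hence $\alpha$ has no satisfying extension. ∎

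## 5 Conclusion and Future Work

We have classified the existence problems for Nash and individual stability under distance-based preferences for all bounds on the number of known players and on the maximum degree. Hardness begins at $(d,\Delta)=(2,3)$ for Nash stability and at $(3,4)$ for individual stability. For the core, a second enemy per player separates guaranteed existence from $\Sigma_2^p$-completeness.

We do not know whether the core can be empty when everyone knows at most three players, or whether the degree bound six in Theorem 13 can be lowered. It also remains open whether Theorem 11 holds on planar graphs, since its clause gadget contains a subdivision of $K_5$.
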